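# On the Non-Existence of Almost Periodic Solutions and an Exact Criterion for Global Entrainment in Lotka-Volterra Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bounds on a matrix measure of the Jacobian are standard sufficient conditions for entrainment. We prove a converse that assumes only the existence of responses. Let $\dot x=f(x)+u$ be input-to-state stable, with $f$ of class $C^2$ and a Hurwitz linearization at the origin. If every almost periodic input admits at least one almost periodic solution, then the system is a cascade of subsystems, each non-expansive in a fixed norm. For Lotka-Volterra models with a constant interaction matrix, we give a necessary and sufficient condition for global entrainment to all feasible almost periodic growth rates, of any amplitude. If a Volterra-Lyapunov stable model violates the condition, then for some feasible almost periodic growth rates it is permanent and has no positive almost periodic solution. We also obtain an almost periodic forcing for which the damped Duffing equation has no almost periodic solution.

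## 1. Introduction

A periodic differential equation with uniformly ultimately bounded solutions has a periodic solution [20]. The almost periodic analogue is false, and equations with bounded solutions but no almost periodic ones were constructed by Opial [17], Fink and Frederickson [9] and Johnson [12], among others. In these examples the time-varying vector field is built for the purpose. They do not tell us whether a given time-invariant system can lose its almost periodic response when only the input is ours to choose.

Karafyllis and Krstic [13] recently obtained attracting almost periodic solutions from matrix measure conditions on a compact absorbing set. They deduced that input-to-state stability (ISS) and local exponential stability give global entrainment to *small* almost periodic inputs, and applied this to Volterra-Lyapunov stable Lotka-Volterra models. They left the relaxation of their conditions to future work. Duvall and Sontag [7] had shown that global exponential stability does not imply entrainment to large periodic inputs, and that a Riemannian metric which is contracting for all constant additive inputs must be constant. In their example a periodic response still exists, but fails to attract.

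Our first result (Theorem 1) shows that, for additive inputs of unrestricted size, there is almost no room for relaxation. For a $C^2$ system that is ISS and locally exponentially stable, the existence of an almost periodic solution for each almost periodic input already forces a non-positive matrix measure on every irreducible block. No uniqueness or stability of these solutions is assumed.

For Lotka-Volterra models we obtain an exact answer, including the borderline case. The classical results for large fluctuations, such as [10, 19, 21], allow time-varying interactions and give sufficient conditions of diagonal dominance type. Theorem 2 characterizes the constant interaction matrices that entrain to all feasible growth rates. The criterion concerns products of $n$ oblique projections, and it is the same for periodic and almost periodic inputs. Theorem 3 shows that a Volterra-Lyapunov stable model either entrains to all such inputs or has no positive almost periodic solution for one of them.

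Several tools come from other areas. The input is built by successive periodic approximations with alternating contraction and expansion, in the tradition of [2, 16], and the resulting dynamics resemble pinched skew products [14]. Invariant norms of irreducible matrix semigroups are classical [3, 4]. The projections also occur in the Skorokhod problem [6, 15], and our permanence proof uses the fluid limit method of queueing theory [5].

Section 2 states the general results and Section 3 gives examples. Section 4 treats Lotka-Volterra models. The proofs are in Section 5, the Duffing equation is in Section 6, and Section 7 concludes.

**Notation and Basic Notions**

* $\rho(M)$ is the spectral radius of $M$. The matrix measure of an induced norm is $\mu(M)=\lim_{s\to0^+}(\|I+sM\|-1)/s$. Thus $\mu(M)\le0$ if and only if $\|e^{sM}\|\le1$ for all $s\ge0$.
* A family of real matrices is *irreducible* if it has no common invariant subspace other than $\{0\}$ and the whole space.
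* Inputs are continuous, and $(\delta_\tau u)(t)=u(t+\tau)$.
* Almost periodicity is meant in the sense of Bohr [8]. A uniform limit of continuous periodic functions is *limit periodic*; such a function is almost periodic. A function is *asymptotically almost periodic* if its difference from some almost periodic function tends to zero as $t\to+\infty$.
* A *loop of length* $T$ is a $C^1$ map $w:[0,T]\to\mathbb R^n$ with $w=\dot w=0$ at both ends. Loops of a given length carry the $C^1$ topology. We write $vw$ for $v$ followed by $w$, and $w^k$ for $k$ repetitions. A *rest* is a loop that is identically zero.

## 2. Main Results

Consider the system

$$\dot x=f(x)+u(t),\qquad x,u\in\mathbb R^n, \tag{2.1}$$

under the following assumption.

**(H)** *$f\in C^2(\mathbb R^n;\mathbb R^n)$, $f(0)=0$, $Df(0)$ is Hurwitz, and (2.1) is ISS.*

**Theorem 1-Existence of almost periodic responses forces non-expansiveness:** *Assume (H). Suppose that (2.1) has at least one almost periodic solution for every limit periodic input. Then, after a linear change of coordinates, (2.1) is a cascade*

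$$\dot x_j=f_j(x_1,\dots,x_j)+u_j,\qquad x_j\in\mathbb R^{n_j},\quad j=1,\dots,q, \tag{2.2}$$

*and each $\mathbb R^{n_j}$ has a norm whose matrix measure satisfies*

$$\mu_j\Big(\frac{\partial f_j}{\partial x_j}(x)\Big)\le0\quad\text{for all }x\in\mathbb R^n. \tag{2.3}$$

*If the family $\{Df(x):x\in\mathbb R^n\}$ is irreducible, then $q=1$.*

For a compact set $C$, let $m(C)$ be the infimum over all norms of $\max_{x\in C}\mu(Df(x))$.

**Corollary 1-The threshold is zero:** *Assume (H).*

**(a)** *If $m(C)<0$ for every compact $C$, then for every almost periodic input all solutions converge to one almost periodic solution.*

**(b)** *If $m(C)>0$ for some compact $C$, then for some limit periodic input all solutions are bounded in forward time and none is asymptotically almost periodic.*

Part (a) follows from [13] and is included for comparison.

Every loop $w$ solves (2.1) with the input $u_w=\dot w-f(w)$. The next proposition turns one unstable loop into an input with no almost periodic response. Its parameter $\varepsilon$ lets us treat Lotka-Volterra models, which are not ISS.

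**Proposition 1-Construction of the input:** *Let $f\in C^2$ have the form (2.2). Suppose that the origin is a globally asymptotically stable equilibrium for $u=0$, that $Df(0)$ is Hurwitz, that (2.3) holds for $j<q$, and that the matrices $J(x)=\frac{\partial f_q}{\partial x_q}(x)$ form an irreducible family. Let $M_w$ be the transition matrix of $\dot\xi=J(w(t))\xi$ along a loop $w$. Fix $\varepsilon\in(0,+\infty]$, and call $w$ admissible if the mean of $u_w$ has norm less than $\varepsilon$. Assume:*

**(P1)** *For all $T,R>0$ there is $R'>0$ with the following property. If $\|u\|_\infty\le R$ and the mean of $u$ on each $[kT,(k+1)T]$, $k\in\mathbb Z$, has norm at most $\varepsilon$, then all solutions exist for $t\ge0$ and satisfy $\limsup_{t\to+\infty}|x(t)|<R'$.*

**(P2)** *The admissible loops of any given length form a path-connected set.*

**(P3)** *$\rho(M_w)>1$ for some admissible loop $w$.*

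*Then there is a limit periodic input, with mean of norm at most $\varepsilon$, for which no solution is asymptotically almost periodic.*

## 3. Examples

**Example 1:** Let $n=1$ and assume (H). If $f$ is non-increasing, every almost periodic input admits an almost periodic solution, by the classical theorem on monotone scalar equations [8, Theorem 12.8]. Theorem 1 gives the converse.

For instance, consider $\dot x=x-x^3+u$. With $z=x-2$ and $v=u-6$ it becomes

$$\dot z=-z\big((z+3)^2+2\big)+v,$$

which satisfies (H). Hence $\dot x=x-x^3+u(t)$ has no almost periodic solution for some limit periodic $u$. ◁

**Example 2:** The globally exponentially stable system of [7] has

$$f(x)=\big(-1+\tfrac12\sin|x|^2\big)x+(-x_2,x_1)^T,\qquad x\in\mathbb R^2 .$$

It satisfies (H), since $x^Tf(x)\le-|x|^2/2$. At $|x|^2=2\pi$ the trace of $Df(x)$ is $2\pi-2>0$, so $m(\{x\})>0$. By Corollary 1, some almost periodic input leaves this system without any almost periodic solution, stable or unstable. ◁

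## 4. Global Entrainment in Lotka-Volterra Models

Consider

$$\dot y=\operatorname{diag}(y)\big(r(t)-By\big),\qquad y\in(0,+\infty)^n. \tag{4.1}$$

The interaction matrix $-B$ is constant, and the vector $r$ of growth rates is the input. The model is *Volterra-Lyapunov stable* if $\operatorname{diag}(p)B+B^T\operatorname{diag}(p)$ is positive definite for some positive vector $p$. It is *permanent* if all solutions eventually remain in one compact subset of $(0,+\infty)^n$.

**Definition 1:** *A bounded input $r$ is feasible if there are $T>0$ and a compact convex set $Y\subset(0,+\infty)^n$ such that the mean of $r$ on every interval of length $T$ lies in $BY$.*

Let $B$ be invertible. An almost periodic input with mean $\bar r$ is then feasible exactly when $B^{-1}\bar r$ is positive, that is, when the averaged model has a coexistence equilibrium. Averaging $\frac{d}{dt}\ln y$ shows that feasibility is necessary for an entire solution to stay in a compact subset of $(0,+\infty)^n$. It does not restrict the amplitude of the fluctuations.

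Let $E_i=e_ie_i^T$, where $e_i$ is the $i$-th unit vector. When $b_{ii}\neq0$, the projection onto $\{\xi_i=0\}$ along the $i$-th column of $B$ is

$$P_i=I-BE_i/b_{ii}.$$

Our criterion is the following.

**(C)** *$B$ is invertible, all $b_{ii}$ are positive, and every finite product of $P_1,\dots,P_n$, with repetitions allowed, has spectral radius at most one.*

**Theorem 2-Characterization of global entrainment:** *For any $B\in\mathbb R^{n\times n}$ the following are equivalent.*

**(a)** *Condition (C) holds.*

**(b)** *For every feasible periodic $r$, all solutions of (4.1) converge to one positive periodic solution.*

**(c)** *For every feasible almost periodic $r$, all solutions converge to one positive almost periodic solution.*

**(d)** *For every feasible $r$, exactly one entire solution $\hat y$ stays in a compact subset of $(0,+\infty)^n$. All solutions converge to it exponentially, and there is $K>0$ with*

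$$\|\delta_\tau\hat y-\hat y\|_\infty\le K\|\delta_\tau r-r\|_\infty\quad\text{for all }\tau\in\mathbb R. \tag{4.2}$$

By (4.2), the response also inherits uniform recurrence from a feasible input. The sufficiency of (C) covers models in which only some growth rates are forced. Its necessity refers to forcing of all of them.

**Theorem 3-Loss of all positive almost periodic solutions:** *Suppose that (4.1) is Volterra-Lyapunov stable and that (C) fails. For every positive vector $y^*$ there are limit periodic functions $u$, with arbitrarily small mean, such that $r=By^*+u$ is feasible, (4.1) is permanent, and no positive solution is asymptotically almost periodic.*

So in a Volterra-Lyapunov stable model, the existence of a positive almost periodic solution for every feasible almost periodic input implies that these solutions are unique and globally attracting.

**Corollary 2-Two explicit classes:**

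**(a)** *Every symmetric positive definite $B$ satisfies (C).*

**(b)** *Suppose that all $b_{ii}>0$, that the interaction graph is a tree, and that $b_{ij}b_{ji}<0$ on each edge. Put $\Gamma_{ji}=|b_{ji}|/b_{ii}$ for $j\ne i$ and $\Gamma_{ii}=0$. Then the model is Volterra-Lyapunov stable, and (C) holds if and only if $\rho(\Gamma)\le1$.*

Part (a) needs no diagonal dominance. Part (b) includes all food chains with self-limitation. For the predator-prey pair

$$\dot y_1=y_1\big(r_1(t)-y_1-sy_2\big),\qquad \dot y_2=y_2\big(r_2(t)+sy_1-y_2\big),$$

small fluctuations around a coexistence equilibrium are entrained for every $s>0$, by [13]. All feasible inputs are entrained when $0<s\le1$. When $s>1$, some feasible almost periodic input admits no positive almost periodic solution.

## 5. Proofs

The first lemma is classical (compare [3, 4]).

**Lemma 1:** *Let $\Sigma$ be an irreducible semigroup of real matrices whose span $\mathcal A$ contains $I$.*

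**(a)** *For non-zero $X,Y\in\mathcal A$ there are $S,S'\in\Sigma$ with $XSY\ne0$ and $\operatorname{tr}(XS')\ne0$.*

**(b)** *If $\rho(S)\le1$ for all $S\in\Sigma$, then in some norm $\|S\|\le1$ for all $S\in\Sigma$.*

**Proof:** (a) By linearity it suffices to find $S,S'$ in $\mathcal A$. For $v\neq0$ the invariant subspace $\mathcal Av$ is the whole space, which gives $S$. If $\operatorname{tr}(XS')=0$ for all $S'\in\mathcal A$, then all powers of $XS'$ have trace zero, so every $XS'$ is nilpotent. But if $Xv\ne0$ and $S'Xv=v$, then $XS'$ fixes $Xv$.

(b) Let $S_1,\dots,S_k\in\Sigma$ span $\mathcal A$. The linear map $X\mapsto(\operatorname{tr}XS_i)_{i}$ is injective on $\mathcal A$ and bounded on $\Sigma$. Hence $\Sigma$ is bounded, and $\sup_{S\in\Sigma\cup\{I\}}|S\xi|$ is the required norm. ◁

**Lemma 2:** *Let $M$ be invertible, and let $F\in C^2(\mathbb R^d;\mathbb R^d)$ satisfy $|F(z)-Mz|\le C_0|z|^2$ for $|z|\le r_0$.*

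**(a)** *Suppose that $\rho(M)<1$ and $F^N(z)\to0$ for all $z$. For each $R$ there is $C$ such that $|F^N(z)-M^Nz|\le C\|M^N\||z|^2$ for $|z|\le R$ and all $N$.*

**(b)** *Let $\lambda>1$ and $\|M^j\|\le K_0\lambda^{3j/2}$ for $j\ge0$. Put $C_1=4K_0C_0/(\lambda^2-\lambda^{3/2})$. Suppose that $|M^jz|\le\kappa\lambda^{j-N}$ for $0\le j\le N$, where $2\kappa\le\lambda r_0$ and $C_1\kappa\le1$. Then $|F^N(z)-M^Nz|\le C_1\kappa^2$.*

**(c)** *If $\rho(M)>1$, there is $C$ such that $|F^N(z)-M^Nz|\le C\|M^N\|^2|z|^2$ whenever $\|M^N\||z|\le1/C$.*

**(d)** *If $K\ge1$ and $\lambda\|(\zeta I-M)^{-1}\|\le K$ on the circle $|\zeta|=\lambda$, then*

$$|M^jz|\le K\lambda^{j-N}\big(|M^Nz|+\lambda^N|z|\big),\qquad0\le j\le N.$$

**Proof:** Write $\rho=\rho(M)$ and $G(z)=F(z)-Mz$. Variation of constants and the Jordan form give

$$F^j(z)-M^jz=\sum_{l<j}M^{j-1-l}G(F^l(z)),\qquad \|M^j\|\le C\rho^{j-N}\|M^N\|\quad(j\le N). \tag{5.1}$$

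(a) Take $\lambda\in(\rho,\sqrt\rho)$. Local exponential stability and compactness give $|F^l(z)|\le C\lambda^l|z|$ for $|z|\le R$. Substitute this in (5.1).

(b) We show by induction that $|F^j(z)-M^jz|\le C_1\kappa^2\lambda^{2(j-N)}$. If this holds for all $l<j$, then $|F^l(z)|\le2\kappa\lambda^{l-N}\le r_0$. The sum in (5.1) is therefore at most

$$4K_0C_0\kappa^2\lambda^{2(j-N)}\sum_{k\ge0}\lambda^{3k/2-2(k+1)}=C_1\kappa^2\lambda^{2(j-N)}.$$

(c) Apply (b) with $\lambda=\rho$ and $\kappa=C\|M^N\||z|$, using (5.1).

(d) The case $j=N$ is trivial. For $j<N$ use

$$M^j=\frac1{2\pi i}\oint_{|\zeta|=\lambda}\zeta^{j-N}(\zeta I-M)^{-1}(\zeta^NI-M^N)\,d\zeta .\qquad◁$$

**Proof of Proposition 1:** Write $z=x_q$. For an admissible loop $w$ of length $T$, let $F_w$ be the time-$T$ map of

$$\dot z=f_q\big(w_1(t),\dots,w_{q-1}(t),z\big)+(u_w)_q(t). \tag{5.2}$$

It is defined everywhere by (P1). It is $C^2$, with $F_w(0)=0$ and $DF_w(0)=M_w$.

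*Step 1: Definitions and the first stage.* Let $\mathcal L(w)$ be the span of the matrices $M_v$, where $v$ ranges over a small neighborhood of $w$. This span does not depend on the neighborhood once it is small enough. Call $w$ *rich* if $\dim\mathcal L(w)$ is maximal among all loops. We have $\mathcal L(vw)\supseteq\mathcal L(w)\mathcal L(v)$, and each $\mathcal L(w)$ contains an invertible matrix. Hence any concatenation that contains a rich loop is rich.

Call $a$ *attracting* if $\rho(M_a)<1$ and $F_a^N(z)\to0$ for all $z$.

Let $h>0$, to be fixed below. A *test sequence* for a loop $b$ is a sequence $(N_i,z_i)$ with

$$N_i\to\infty,\qquad |z_i|=O\big(1/\|M_b^{N_i}\|\big),\qquad\limsup_i|M_b^{N_i}z_i|\le2h .$$

Let $\theta(b)$ be the supremum of $\limsup_i|F_b^{N_i}(z_i)-M_b^{N_i}z_i|$ over all test sequences. Call $b$ *expanding* if $\rho(M_b)>1$ and $\theta(b)<h$.

For a loop $a$ of length $T$ and $\eta>0$, let $\mathcal S(a,\eta)$ consist of the loops whose length is a multiple of $T$ and whose input, on each consecutive block of length $T$, differs from $u_a$ by less than $\eta$ and has mean of norm less than $\varepsilon$. This set is closed under concatenation, and open for each length.

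A *stage* is a triple $(a,b,\eta)$ in which $a$ is rich and attracting, $b$ is expanding, and a continuous path of loops of the same length joins $a$ to $b$ in $\mathcal S(a,\eta)$.

To construct a first stage, take a loop $b_*$ from (P3). By appending a short rest, arrange that its length $T_*$ satisfies $e^{kT_*\zeta}\ne e^{kT_*\zeta'}$ for all integers $k\ge1$ and all distinct eigenvalues $\zeta,\zeta'$ of $J(0)$. Then

$$J(0)\text{ is a polynomial in }e^{kT_*J(0)}\text{ for every }k\ge1. \tag{5.3}$$

Append a rest to a rich loop so that it becomes admissible and its length $T_0$ is a multiple of $T_*$. Obtain $a$ by appending a further rest of length $kT_0$. By (P1), the orbits of $F_a$ enter a ball that does not depend on $k$. For large $k$, stability of the unforced system gives $|F_a(z)|\le|z|/2$ on this ball, so $a$ is attracting.

We also take $k$ so large that, for each $j<q$, the time-$kT_0$ map $\Phi_j$ of $\dot x_j=f_j(0,\dots,0,x_j)$ at least halves the norm of (2.3) on a small ball, of radius $r_1$ say. Since $\Phi_j$ is non-expansive, comparison with the radial projection onto that ball gives

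$$|\Phi_j(\xi)|\le|\xi|-\tfrac12\min(|\xi|,r_1)\quad\text{for all }\xi. \tag{5.4}$$

Let $b$ be the power of $b_*$ that has the same length as $a$. Choose $\lambda$, not the modulus of an eigenvalue of $M_b$, with $1<\lambda<\rho(M_b)<\lambda^{3/2}$. Every test sequence satisfies $\lambda^{N_i}|z_i|\to0$. Lemma 2(d),(b) therefore gives $\theta(b)=O(h^2)$ as $h\to0$. Fix $h$ so that $\theta(b)<h$. This value of $h$ is kept at all later stages. By (P2), $(a,b,\eta)$ is a stage for large $\eta$.

In Steps 2–5, $(a,b,\eta)$ is any stage whose length $T$ is a multiple of $T_*$, and $\mathcal S=\mathcal S(a,\eta)$. Given $\eta'>0$ and an integer $\nu\ge1$, we construct a stage $(a',b',\eta')$ with $a'\in\mathcal S$.

*Step 2: The semigroup $\{M_w:w\in\mathcal S\}$ is irreducible.* Its span $\mathcal A$ contains $\mathcal L(a)$. By the Cayley-Hamilton theorem it also contains $I$ and $M_a^{-1}$.

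For any loop $w$ and all $v$ near $w$ we have $M_v\mathcal L(a)\subseteq\mathcal L(aw)$, with equality because $a$ is rich. So $M_w\mathcal L(a)$ is locally constant in $w$, and hence constant on the loops of length $T$. For every such loop, $M_wM_a\in M_a\mathcal L(a)\subseteq\mathcal A$, and thus $M_w\in\mathcal A$.

Consider loops that move quickly to a point $x$, stay there for time $s$, return quickly and rest. In the limit they give $e^{(T-s)J(0)}e^{sJ(x)}\in\mathcal A$ for $0\le s\le T$. By (5.3), $\mathcal A$ contains every $J(x)$, so it is irreducible. Fix a finite set $\mathcal G\subset\mathcal S$ whose transition matrices span $\mathcal A$.

*Step 3: An excursion of size $h$.* Choose $z_N$ with $|z_N|=2h/\|M_b^N\|$ and $|M_b^Nz_N|=2h$. Since $b$ is expanding, $z_N\to0$ and $|F_b^N(z_N)|>h$ for large $N$.

Along the loop $w=ab^Na^{l}$, take the solution $z(t)$ of (5.2) with $z(T)=z_N$. If first $N$ and then $l$ are large, $z-w_q$ is $C^1$-small on the first and last blocks. Replace $w_q$ by $w_q+\chi(z-w_q)$, where the smooth cutoff $\chi$ vanishes near the two ends and equals one outside these two blocks. The input changes only on these blocks, and only slightly. We obtain a loop $e\in\mathcal S$ with $|e_q(\tau)|>h$ at a multiple $\tau$ of $T$.

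Since $a$ is attracting, we can fix $k\ge2$ so that $v=a^ke$ has the following property:

$$\text{along }v,\text{ every solution of (5.2) with }|z(0)|\le\nu\text{ has }|z(kT)|\le1/\nu\text{ and }|z(kT+\tau)|>h. \tag{5.5}$$

*Step 4: The new loops.* Along the path from $a$ to $b$, the spectral radius is continuous and not constant. Hence the path has a subarc whose inputs differ from each other by less than $\eta'$ and whose ends $c_0,c_1$ satisfy $\rho(M_{c_0})<\rho(M_{c_1})$. Set

$$a'=g_0\,v\,a^N\,g_1c_0^m g_2\,b^{N'},\qquad b'=g_0\,v\,a^N\,g_1c_1^m g_2\,b^{N'}, \tag{5.6}$$

with $g_0,g_1,g_2\in\mathcal G$. We choose $N,N'$ as functions of $m$ and let $m\to\infty$. All constants in $O(\cdot)$ are independent of $m$. Put

$$\alpha=\|M_a^N\|,\qquad\beta=\|M_b^{N'}\|,\qquad\gamma_s=\|M_{c_s}^m\|\quad(s=0,1),$$

so that $\gamma_1/\gamma_0\to\infty$.

Let $H_m$ bound the second derivatives, on the unit ball, of the finitely many maps $F_{g_1c_s^mg_2}$ with $g_1,g_2\in\mathcal G$. Choose $N\ge m$ so large that $\alpha H_m\le\min(\gamma_0,\gamma_1)$ and $\alpha\sqrt{\gamma_0\gamma_1}\le1/m$. Let $N'$ be the first positive integer with $\alpha\beta\sqrt{\gamma_0\gamma_1}\ge1$. This last product is at most $\|M_b\|$, so

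$$N'\to\infty,\qquad\Lambda_0:=\alpha\beta\gamma_0\to0,\qquad\Lambda:=\alpha\beta\gamma_1\to\infty .$$

Pass to a subsequence along which $M_a^N/\alpha$, $M_b^{N'}/\beta$ and $M_{c_1}^m/\gamma_1$ converge, to non-zero matrices $Q_a,Q_b,Q_c\in\mathcal A$. By Lemma 1(a) we can now choose $g_1$, $g_2$ and $g_0$, in this order, so that

$$X=Q_bM_{g_2}Q_cM_{g_1}Q_aM_vM_{g_0}$$

has non-zero trace. Then $M_{b'}/\Lambda\to X$ and $\rho(X)>0$.

By (P1) there is $R'$, independent of $m$, such that every orbit of $F_{a'}$ enters the ball of radius $R'$. Write $F_{a'}=F_b^{N'}\circ\Psi_0$ and $F_{b'}=F_b^{N'}\circ\Psi_1$. Lemma 2(a) and the bound $\alpha^2H_m\le\alpha\gamma_s$ give

$$\Psi_s(z)=D\Psi_s(0)z+O(\alpha\gamma_s|z|^2),\qquad\|D\Psi_s(0)\|=O(\alpha\gamma_s),\qquad|z|\le R'. \tag{5.7}$$

By Lemma 2(c), $|F_{a'}(z)|=O(\Lambda_0|z|)$ on that ball. Hence $a'$ is attracting for large $m$. It is rich because it contains $a$. Moving $c_0$ to $c_1$ along the subarc joins $a'$ to $b'$ in $\mathcal S(a',\eta')$.

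*Step 5: The loop $b'$ is expanding for large $m$.* Write $F=F_{b'}$ and $M=M_{b'}$. By (5.7) and Lemma 2(c), there is $C$ independent of $m$ such that

$$|F(z)-Mz|\le C\Lambda^2|z|^2\quad\text{for }|z|\le1/(C\Lambda).$$

Choose $\sigma\in(0,\rho(X))$ that is not the modulus of an eigenvalue of $X$, and put $\lambda=\sigma\Lambda$. For large $m$ we have $1<\lambda<\rho(M)$ and $\|M\|\le\lambda^{3/2}$. The constant $K$ of Lemma 2(d) is bounded in $m$, because $M/\Lambda\to X$. So is the constant $C_1$ of Lemma 2(b).

Fix a large $m$ and a test sequence $(N_i,z_i)$ for $b'$. For large $i$, Lemma 2(d) gives $|M^jz_i|\le3Kh\lambda^{j-N_i}$ for $j\le N_i$. Apply Lemma 2(b) to the first $N_i-1$ steps, with $\kappa=3Kh/\lambda$. The point $\bar z=F^{N_i-1}(z_i)$ satisfies

$$\bar z=M^{N_i-1}z_i+O(\Lambda^{-2}),\qquad|\bar z|=O(\Lambda^{-1}).$$

For the last step put $\xi=\Psi_1(\bar z)$. By (5.7),

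$$|\xi|=O(1/\beta),\qquad M_b^{N'}\xi=M^{N_i}z_i+O(\Lambda^{-1}),\qquad F_b^{N'}(\xi)=F^{N_i}(z_i). \tag{5.8}$$

These constants do not depend on the test sequence.

Suppose that $\theta(b')\ge h$ for infinitely many $m$. For each of them, choose a test sequence and a large index $i$ such that (5.8) holds, $|M^{N_i}z_i|\le2h+1/m$, and $|F^{N_i}(z_i)-M^{N_i}z_i|\ge h-1/m$. The resulting pairs $(N',\xi)$ form a test sequence for $b$, and (5.8) gives $\theta(b)\ge h$. This is a contradiction. So $(a',b',\eta')$ is a stage for large $m$.

*Step 6: The limit input.* Iterating, we get stages $(a_\nu,b_\nu,\eta_\nu)$ of lengths $T_\nu$, $\nu\ge1$, with $\eta_\nu=2^{-\nu}$ for $\nu\ge2$. Place $a_\nu$ on an interval $I_\nu$ of the real line so that it coincides with the second copy of $a_\nu$ in the factor $v$ of $a_{\nu+1}$. The intervals increase to $\mathbb R$ and define a $C^1$ path $w$ on $\mathbb R$. Let $u=\dot w-f(w)$.

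The periodic extensions $u^\nu$ of $u|_{I_\nu}$ satisfy $\|u^{\nu+1}-u^\nu\|_\infty\le\eta_\nu$. Hence $u^\nu\to u$ uniformly. Thus $u$ is limit periodic, and its mean has norm at most $\varepsilon$.

Let $x$ be a bounded entire solution for $u$. We claim that $x_j=w_j$ for $j<q$. If this holds for the earlier blocks, then $d(t)=|x_j(t)-w_j(t)|$ is non-increasing by (2.3). The negative half-line contains infinitely many disjoint copies of the final rest of $a_1$. On these $d=|x_j|$ is bounded, and by (5.4) it drops across each of them by at least $\frac12\min(d,r_1)$. So $d(t)\to0$ as $t\to-\infty$, and therefore $d\equiv0$.

Consequently $x_q$ solves (5.2) along $w$. By (5.5), there are times $t_\nu$ and multiples $\tau_\nu$ of $T_\nu$, independent of $x$, such that for large $\nu$

$$|x(t_\nu)|\le1/\nu,\qquad|x(t_\nu+\tau_\nu)|>h. \tag{5.9}$$

Suppose that $x$ is almost periodic. By Bochner's criterion, a subsequence of $\delta_{\tau_\nu}x$ converges uniformly to an almost periodic $\tilde x$. Since $\delta_{\tau_\nu}u\to u$ uniformly, $\tilde x$ is a solution for the same input. By (5.9), $\|\tilde x-x\|_\infty\ge h$.

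But (5.9) also applies to $\tilde x$, so $\tilde x(t_\nu)-x(t_\nu)\to0$. By Gronwall's inequality, $\tilde x-x$ is arbitrarily small on arbitrarily long intervals. An almost periodic function with this property is zero, a contradiction.

Finally, suppose that a solution is asymptotic to an almost periodic function $\varphi$. Shifting along common almost periods of $\varphi$ and $u$ that tend to $+\infty$ shows that $\varphi$ is itself a solution. We have just excluded this. ◁

**Proof of Theorem 1:** If a subspace $V$ is invariant under all $Df(x)$, then $f(x+v)-f(x)\in V$ for $v\in V$. A maximal chain of such subspaces therefore puts the system in the form (2.2), with each family $\{\partial f_j/\partial x_j(x)\}$ irreducible.

Let $\Sigma_j$ be the closure of the semigroup of transition matrices of the $j$-th diagonal block along loops. Loops that spend nearly all their time at $x$ show that $\Sigma_j$ contains $\exp(s\,\partial f_j/\partial x_j(x))$ for all $s\ge0$. If all elements of $\Sigma_j$ have spectral radius at most one, Lemma 1(b) gives (2.3).

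Otherwise, take the first $j$ for which this fails and discard the later blocks. The remaining system satisfies (H), and it meets the hypotheses of Proposition 1 with $\varepsilon=+\infty$. Extend the resulting input by zero to the discarded blocks. Then no solution of (2.1) is asymptotically almost periodic, contrary to the hypothesis. ◁

**Proof of Corollary 1:** For (a), apply Theorem 1 of [13] to an absorbing ball; its proof needs only continuity in $t$. For (b), suppose that (2.3) holds for all $j$. The norm $\sum_js^j|x_j|$ then gives $\mu(Df)\le O(s)$ on $C$ as $s\to0^+$, so $m(C)\le0$. Hence $m(C)>0$ leads to the second case of the preceding proof. ◁

For (4.1) we use $x=\ln y$, taken componentwise, so that $\dot x=r-By$. Two more lemmas are needed. The first turns non-expansiveness into strict contraction.

**Lemma 3:** *Let $S_1,\dots,S_k$ be linear maps of norm at most one on a finite-dimensional normed space. Suppose that $G=\sum_i\gamma_i(I-S_i)$ is invertible for some $\gamma_i>0$. For $T,\kappa>0$ there is $\theta<1$ such that the transition matrix on $[0,T]$ of*

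$$\dot\xi=\sum_ic_i(t)(S_i-I)\xi$$

*has norm at most $\theta$, for all measurable $c_i$ with values in $[\kappa,1/\kappa]$.*

**Proof:** Factor out $\exp(-\int\sum_ic_i)$ and expand in the Peano-Baker series. This writes the transition matrix $\Phi$ as a countable convex combination of all finite products of the $S_i$. Each coefficient has a positive lower bound that depends only on $k$, $T$, $\kappa$ and the length of the product.

In particular, $e^{-tG}$ lies in the closed convex hull of the products. So does

$$t^{-1}\int_0^te^{-sG}ds=t^{-1}G^{-1}(I-e^{-tG}),$$

which tends to zero. Hence some fixed finite convex combination $W$ of products has $\|W\|\le1/2$. By the lower bounds, $\Phi=\omega W+(1-\omega)W'$, with $\|W'\|\le1$ and with $\omega>0$ independent of the $c_i$. Take $\theta=1-\omega/2$. ◁

Let $Z\subset\mathbb R^n$ be compact and convex. A *fluid path* is a Lipschitz map $X:[0,1]\to(-\infty,0]^n$ such that, for some bounded measurable $\ell$,

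$$\dot X+B\ell\in Z\quad\text{and}\quad\ell_iX_i=0\ \ (i=1,\dots,n)\qquad\text{almost everywhere.}$$

Note that $\dot X_i=0$ almost everywhere on $\{X_i=0\}$.

**Lemma 4:** *Suppose that, in some norm, $|X(1)|<1$ for every fluid path with $|X(0)|=1$. For $T,R>0$ there is $K$ with the following property. Let $\|r\|_\infty\le R$, and let the means of $r$ on the intervals $[kT,(k+1)T]$ lie in $Z$. Then every solution of (4.1) with $|y|\le R$ on $[t_0,+\infty)$ satisfies*

$$\sup_{t\ge t_0}|x(t)|\le K(1+|x(t_0)|),\qquad\limsup_{t\to+\infty}|x(t)|\le K.$$

**Proof:** We claim that there are $S_0$ and $\theta<1$ such that $|x(t+S)|\le\theta S$ whenever $t\ge t_0$ and $S=|x(t)|\ge S_0$. Since $\dot x$ is uniformly bounded, iterating the claim proves the lemma.

If the claim fails, there are inputs, solutions and times with $S_k\to\infty$ such that $X^k(s)=x^k(t_k+S_ks)/S_k$ satisfies $|X^k(0)|=1$ and $\liminf_k|X^k(1)|\ge1$. These paths are uniformly Lipschitz. Along a subsequence they converge uniformly to some $X$, while the time-rescaled inputs and populations converge weak-* in $L^\infty$.

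The limit input takes values in $Z$. Let $\ell$ be the limit of the populations. The bound on $y$ gives $X\le0$. On $\{X_i<0\}$ the $i$-th population tends to zero, so $\ell_i=0$ there. Thus $X$ is a fluid path with $|X(0)|=1\le|X(1)|$, a contradiction. ◁

Order the species so that $B$ is block lower triangular, with diagonal blocks whose directed graphs are strongly connected. The $P_i$ are block triangular too, so (C) holds if and only if it holds for each diagonal block.

For an invertible diagonal block, again denoted by $B$, the family $\{BE_i\}$ is irreducible. Indeed, an invariant subspace that contains a vector $v$ with $v_i\ne0$ contains $Be_i$. It then contains $Be_j$ whenever $b_{ji}\ne0$, and so it contains all columns. We also have, for $b_{ii}\neq0$,

$$e^{-tBE_i}=P_i+e^{-b_{ii}t}(I-P_i). \tag{5.10}$$

**Proof of Theorem 2:** By (4.2), (d) implies (b) and (c).

*Each of (b) and (c) implies (a).* If $B$ were singular, the constant feasible input $B(1,\dots,1)^T$ would have a continuum of positive equilibria. So $B$ is invertible.

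A periodically repeated loop $w$ gives a periodic solution $y=e^w$ for the feasible input $r=\dot w+Be^w$. Under (b) or (c), this solution attracts all others. Suppose that it has a Floquet multiplier of modulus greater than one. By the center-stable manifold theorem [18, Theorem III.7], the orbits of the period map that stay near the fixed point lie in a submanifold of positive codimension. The period map is a local diffeomorphism, so the basin has measure zero. This is a contradiction.

As in the proof of Theorem 1, each diagonal block therefore has a norm in which $e^{-tBD}$ is non-expansive for all $t\ge0$ and all positive diagonal $D$. By continuity the same holds for $D=E_i$. Now (5.10) excludes $b_{ii}<0$. If $b_{ii}=0$, then $e^{-tBE_i}=I-tBE_i$ is unbounded. Hence $b_{ii}>0$, and letting $t\to\infty$ in (5.10) gives $\|P_i\|\le1$. This proves (C).

*(a) implies (d).* In Steps 1–3 we treat a single diagonal block. By Lemma 1(b) it has a norm with $\|P_i\|\le1$ for all $i$. For $D=\operatorname{diag}(d_i)\ge0$,

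$$-BD=\sum_ib_{ii}d_i(P_i-I),\qquad\text{so }\mu(-BD)\le0. \tag{5.11}$$

For an index set $U$, let $\mathbb R^U$ be the corresponding coordinate subspace and let $E_U=\sum_{i\in U}E_i$.

*Step 1: Principal submatrices.* If $v\in\mathbb R^U$ and $E_UBv=0$, then $e^{-tBE_U}v=v-tBv$. This is bounded by (5.11), so $v=0$. Hence every principal submatrix is invertible.

It follows that $BE_U$ is invertible on $B\mathbb R^U$. This subspace is invariant under $P_i$ for $i\in U$, so Lemma 3 applies on it. Consequently $e^{-tBE_U}$ converges to the projection $\Pi_U$ onto $\{\xi:E_U\xi=0\}$ along $B\mathbb R^U$, and $\|\Pi_U\|\le1$.

*Step 2: Upper bounds.* Take first $r=0$, and let $y(0)\ne0$ lie in the closed orthant, with support $U$. Then $v=By$ lies in $B\mathbb R^U$ and satisfies $\dot v=-B\operatorname{diag}(y)v$. So $|By|$ is non-increasing, and $|By(1)|<|By(0)|$ by Lemma 3.

By compactness and continuous dependence, there are $r_0>0$ and $\theta<1$ with the following property. If $\|r\|_\infty\le r_0$ and $|By(0)|=1$, then $|By|\le2$ on $[0,1]$ and $|By(1)|\le\theta$.

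The function $y(t_0+s/\lambda)/\lambda$ solves (4.1) with the input $r(t_0+s/\lambda)/\lambda$. Therefore, if $\|r\|_\infty\le R$ and $|By(t_0)|=\lambda\ge R/r_0$, then after time $1/\lambda$ the quantity $|By|$ is at most $\theta\lambda$, and it has not exceeded $2\lambda$. So solutions exist in forward time, and $|By(t)|\le2\max(|By(t_0)|,R/r_0)$.

*Step 3: Lower bounds.* We verify the hypothesis of Lemma 4 for $Z=BY$. A fluid path satisfies $\dot X=B(a-\ell)$ with $a(s)\in Y$. At a time $s$, let $V=\{i:X_i<0\}$ and let $U$ be its complement. Almost everywhere, $\dot X\in\mathbb R^V$ and $\ell\in\mathbb R^U$. Hence

$$\dot X=\Pi_U\dot X=\sum_{i\in V}a_i\Pi_UBe_i=\sum_{i\in V}\frac{a_ib_{ii}}{|X_i|}\,(\Pi_UP_i-I)X. \tag{5.12}$$

Since $\|\Pi_UP_i\|\le1$, the norm of $X$ is non-increasing.

Suppose that $X(0)\neq0$, and choose a time at which $V$ has the most elements. On a short interval around it, $V$ is constant and non-empty, and the coefficients in (5.12) are bounded above and away from zero. On $\mathbb R^V$ we have $\sum_{i\in V}b_{ii}(I-\Pi_UP_i)=\Pi_UB$. This map is invertible, because $B\mathbb R^V\cap B\mathbb R^U=\{0\}$. Lemma 3 now gives $|X(1)|<|X(0)|$.

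By Step 2 and Lemma 4, $x(t)$ is bounded in forward time, uniformly over initial times and bounded sets of initial states.

*Step 4: The full matrix.* This uniform boundedness extends to all blocks by induction. Once the earlier blocks are bounded, block $j$ receives the bounded input $r_j-\sum_{l<j}B_{jl}y_l$. Let the mean of $r$ on an interval of length $kT$ be $Ba$, with $a\in Y$. Averaging $\dot x=r-By$ shows that the mean of $y_l$ is $a_l+O(1/k)$ for $l<j$. So the mean input to block $j$ is $B_{jj}a_j+O(1/k)$. For large $k$ this input is feasible with uniform constants, and Steps 2 and 3 apply.

A subsequential limit of the solutions with $x(-k)=0$ is a bounded entire solution. The difference $\xi$ of two bounded solutions, with inputs $r$ and $\tilde r$, satisfies

$$\dot\xi=-BD(t)\xi+r-\tilde r,$$

where $D(t)$ is diagonal, with entries in a compact subset of $(0,+\infty)$. By Lemma 3, the diagonal blocks of this linear system are uniformly exponentially stable. Hence so is the whole system. This gives uniqueness and exponential attraction, and the choice $\tilde r=\delta_\tau r$ gives (4.2). ◁

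**Proof of Theorem 3:** We first prove permanence when the block means of $u$ are small. Put $Q=\operatorname{diag}(p)$, so that $\xi^TQB\xi\ge c|\xi|^2$ for some $c>0$. If $\|r\|_\infty\le R$, the sum $S=p^Ty$ satisfies $\dot S\le RS-c'S^2$ for some $c'>0$. Hence $y$ is uniformly ultimately bounded.

Let $Z$ be the closed ball of radius $\varepsilon$ about $By^*$. A fluid path satisfies $\dot X=B(y^*-\ell)+\omega$ with $|\omega|\le\varepsilon$, and $\ell^TQ\dot X=0$ almost everywhere. Therefore

$$\frac d{ds}\sum_ip_iy_i^*|X_i|=-(y^*-\ell)^TQ\dot X\le-c|y^*-\ell|^2+\varepsilon\|Q\||y^*-\ell|.$$

Where $X\ne0$, some $\ell_i$ vanishes, so $|y^*-\ell|\ge\min_iy_i^*$. For small $\varepsilon$ the right side is then negative. Lemma 4 gives (P1) for the system

$$\dot x=B(y^*-y)+u,\qquad y_i=y_i^*e^{x_i}. \tag{5.13}$$

Suppose next that $B$ has a single diagonal block. We apply Proposition 1 to (5.13) with $q=1$. The Jacobians form an irreducible family. For $u=0$ the origin is globally asymptotically stable, with a Hurwitz linearization [11]. Along a loop, the mean of $u_w$ is $B(\bar y-y^*)$, where $\bar y$ is the mean of $y$. Linear interpolation in $y$ therefore gives (P2).

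For (P3), note that $B$ is invertible with positive diagonal. Since (C) fails, some product $W$ of projections has $\rho(W)>1$, and in particular $n\ge2$. Let $W_\infty$ be a limit point of $W^k/\|W^k\|$.

Some product $W_0$ that uses every index is non-zero. To see this, choose $j\ne i$ with $b_{ji}\ne0$, and apply to $e_i$ all the other projections, followed by $P_i$. By Lemma 1(a) there are products $S,S'$ with $\operatorname{tr}(W_\infty SW_0S')\ne0$. So the trace of $W^kSW_0S'$ is unbounded in $k$. This gives a product $P_{i_m}\cdots P_{i_1}$ of spectral radius greater than one, in which each index $i$ occurs $m_i\ge1$ times.

Divide $[0,T]$ into $m$ equal intervals. On the $l$-th interval put $y=(my_i^*/m_i)e_i$, with $i=i_l$. The mean of this function is $y^*$. By (5.10), the transition matrix of $\dot\xi=-B\operatorname{diag}(y)\xi$ tends to $P_{i_m}\cdots P_{i_1}$ as $T\to\infty$. Fix a large $T$, and approximate $y$ in $L^1$ by a positive smooth function equal to $y^*$ near both ends. This gives an admissible loop that satisfies (P3). Proposition 1 now supplies $u$.

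In general, apply this to a diagonal block that fails (C), which is again Volterra-Lyapunov stable, and set the other components of $u$ to zero. Since $\varepsilon$ can be as small as we wish, $r$ is feasible and the full system is permanent. An asymptotically almost periodic positive solution would then yield an almost periodic solution of (5.13). The earlier blocks are unforced and globally asymptotically stable, so this solution vanishes in them. Its component in the chosen block contradicts Proposition 1. ◁

**Proof of Corollary 2:** (a) Each $P_i$ is an orthogonal projection for the inner product $\xi^TB^{-1}\xi'$.

(b) On a tree we can choose $p>0$ with $p_ib_{ij}=-p_jb_{ji}$ for $i\ne j$. This gives Volterra-Lyapunov stability. If $\rho(\Gamma)\le1$, let $\pi$ be the left Perron vector of $\Gamma$. Then every $P_i$ is non-expansive in the norm $\sum_j\pi_j|\xi_j|$, so (C) holds.

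Conversely, put $G=I-B\operatorname{diag}(b_{ii})^{-1}$. On a tree, the characteristic polynomial of $G$ depends only on the products $G_{ij}G_{ji}=-\Gamma_{ij}\Gamma_{ji}$. Hence $G$ has the same spectrum as $\sqrt{-1}\,\Gamma$. Let $U,V$ be the two color classes of the tree. Applying all $P_i$ with $i\in U$, and then all those with $i\in V$, maps $\mathbb R^U$ to itself by $G^2$. The spectral radius of this restriction is $\rho(G)^2=\rho(\Gamma)^2$. So (C) forces $\rho(\Gamma)\le1$. ◁

## 6. Extensions

The construction also applies to some systems with fewer inputs than states.

**Theorem 4-The damped Duffing equation:** *For every $c>0$ there is a limit periodic function $p$ such that all solutions of*

$$\ddot x+c\dot x+x+x^3=p(t)$$

*are bounded in forward time, and for none of them is $(x,\dot x)$ asymptotically almost periodic.*

**Proof:** We follow the proof of Proposition 1 with $q=1$ and $\varepsilon=+\infty$, using only loops of the form $(x,\dot x)$ with $x\in C^2$. Their inputs have the form $(0,p)$. This class contains the rests, is closed under concatenation, and is convex for each length. Neighborhoods and richness are understood within it.

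Loops are built in other ways only in Steps 2 and 3. The fast transitions of Step 2 remain available, because the Jacobian depends on $x$ and not on $\dot x$. In Step 3 we apply the cutoff to the deviation of $x$, which is $C^2$-small on the two end blocks.

It remains to check the hypotheses. The function

$$V=\tfrac12\big(\dot x+\tfrac c2x\big)^2+\big(\tfrac{c^2}8+\tfrac12\big)x^2+\tfrac14x^4$$

satisfies

$$\dot V=-\tfrac c2(\dot x^2+x^2+x^4)+\big(\dot x+\tfrac c2x\big)p .$$

This gives global asymptotic stability for $p=0$, and (P1) for inputs $(0,p)$. The linearization at the origin is Hurwitz. For large $|x|$ the Jacobian has non-real eigenvalues, so the family of Jacobians is irreducible.

With $\xi=e^{-ct/2}\zeta$, the variational equation at a frozen $x$ becomes $\ddot\zeta+\omega^2\zeta=0$, where $\omega^2=1+3x^2-c^2/4$. A quarter period at frequency $\omega$, followed by a quarter period at frequency $2\omega$, has multipliers $-2$ and $-1/2$. The corresponding spectral radius for $\xi$ is $2e^{-3\pi c/(8\omega)}$, which exceeds one for large $\omega$. Approximating this schedule by a loop gives (P3). ◁

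## 7. Conclusions

For systems that satisfy (H), the optimal matrix measure separates global entrainment from the failure of almost periodic solutions to exist, apart from the borderline value zero. For Lotka-Volterra models, condition (C) characterizes global entrainment with no borderline left over.

Two questions remain open. We have not decided the borderline case for general $f$. Also, the inputs constructed here are specially chosen limit periodic functions, and for scalar equations existence holds generically in that class [1]. We do not know whether they can be replaced by trigonometric polynomials.
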